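\documentclass[10pt,aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\al}{\alpha}
\newcommand{\vp}{\varphi}

\begin{document}

\title{An elementary proof of the extremal statistics of the
harmonically trapped $1d$ Coulomb gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dhar, Kundu, Majumdar, Sabhapandit and Schehr found the large-$N$ law of
the rightmost of $N$ charges that repel by the one-dimensional Coulomb
force in a harmonic trap. We give a short, self-contained proof of their
result for every fixed positive coupling. It covers convergence to the
scaling function, uniqueness for the nonlocal equation that defines it,
its two tails and both large deviation functions. We also prove the weak
and strong coupling asymptotics of the eigenvalue in that equation.
Everything follows by calculus from one recursion. No spectral theory,
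auxiliary gas or equilibrium measure is needed.
\end{abstract}

\maketitle

The largest eigenvalue of a Gaussian random matrix has three regimes of
fluctuation. Near the spectral edge it follows the Tracy--Widom
law~\cite{TW}. On either side lies a large deviation regime, and a
third-order transition separates the two~\cite{MS}. Since the eigenvalues
behave as charges with logarithmic repulsion, one may ask what survives
for other interactions.

Dhar \emph{et al.}~\cite{Dhar17,Dhar18} answered this question for the
one-dimensional one-component plasma, or jellium. Here the positions
$x_1,\dots,x_N\in\mathbb R$ have a joint density proportional to
$\ee^{-E}$, where
\begin{equation}
E=\frac{N^2}{2}\sum_{i=1}^N x_i^2-\al N\sum_{i\ne j}|x_i-x_j|,
\qquad \al>0. \label{energy}
\end{equation}
They found that the transition persists, while the edge law changes to
the solution of a nonlocal eigenvalue equation. Their derivation assumes
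that the limit exists and that the solution is unique. It uses an ansatz
for the left tail and saddle point arguments for the large deviations,
and it takes the weak coupling behavior of the eigenvalue from
Baxter~\cite{Baxter}.

Rigorous methods are available for several parts of this result. The
transfer operator of the jellium can be analyzed with the Krein--Rutman
theorem, following Kunz~\cite{Kunz} (see also
Ref.~\cite{JJ}, Lemma~3.5). This gives exponentially fast convergence.
The closest work to ours is that of Chafa\"i, Garc\'ia-Zelada and
Jung~\cite{CGJ}, who obtain the whole edge process, and the right tail,
for a class of potentials that includes the harmonic one. They show that
the rightmost charge increases stochastically with $N$. They then prove
tightness by comparison with a second gas, made of ordered exponential
variables, which they solve exactly (Ref.~\cite{CGJ}, Propositions 3.1
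and 3.3 and Appendix~B). Rate functions for Coulomb gases pushed by a
wall are usually found by a separate method, which combines a large
deviation principle with a constrained equilibrium problem~\cite{Cunden}.

In this Letter we prove the whole result from the recursion in $N$ used
in Ref.~\cite{Dhar17}, which we rederive. The idea of a monotone limit is
that of Ref.~\cite{CGJ}. Our main simplification is to apply it to the
\emph{normalizing constants} of the recursion. They increase, and their
product is the reciprocal of a partition function, so a trivial bound on
the partition function bounds every one of them. This gives tightness and
the right large deviations at once. Iterating the recursion then gives
one estimate that contains the left tail and both branches of the left
rate function.

Let $Q(w,N)=\mathrm{Prob}(\max_i x_i\le w)$ and $t_+=\max(t,0)$. For real
$w$, put $\Phi_+(w)=(w-2\al)^2/2$ and
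\begin{equation}
\Phi_-(w)=\frac{(2\al-w)_+^3-(-2\al-w)_+^3}{24\al}. \label{phiminus}
\end{equation}
Thus $\Phi_-(w)$ equals $(2\al-w)^3/(24\al)$ for $|w|\le2\al$, and
$w^2/2+2\al^2/3$ for $w\le-2\al$.

\medskip
\noindent\textbf{Theorem.} Fix $\al>0$.

(i) There is exactly one pair consisting of a real number $A=A(\al)$ and
a differentiable function $F=F_\al\ge0$ such that $F(-\infty)=0$,
$F(\infty)=1$ and
\begin{equation}
F'(x)=A\,\ee^{-x^2/2}F(x+4\al). \label{eigen}
\end{equation}
As $N\to\infty$, uniformly in $w$,
\begin{equation}
Q(w,N)=F\big(N(w-2\al)+2\al\big)+o(1). \label{central}
\end{equation}
In the scaled variable, the density also converges uniformly to $F'$.

(ii) $A(\al)\to1/\sqrt{2\pi}$ as $\al\to\infty$, and
$4\ee\al A(\al)\to1$ as $\al\to0$.

(iii) $F'(x)\sim A\,\ee^{-x^2/2}$ as $x\to\infty$. As $x\to-\infty$,
\begin{equation}
\ln F'(x)=-\frac{(|x|+2\al)^3}{24\al}+O(|x|\ln|x|). \label{tail}
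\end{equation}

(iv) For fixed $w<2\al$ and fixed $w>2\al$, respectively,
\begin{align}
\ln Q(w,N)&=-N^3\Phi_-(w)+O(N\ln N), \label{left}\\
\ln[1-Q(w,N)]&=-N^2\Phi_+(w)+O(N). \label{right}
\end{align}
The same two expansions hold for $\ln\partial_wQ(w,N)$.
\medskip

Equations \eqref{tail} and \eqref{left} are sharper than their
counterparts in Ref.~\cite{Dhar17}, where the errors are $O(x^2)$ and
$O(N^2)$.

Throughout the proof, $a=4\al$ and $\vp(y)=\ee^{-y^2/2}$. We begin with
the classical step of ordering the charges~\cite{Baxter,Dhar17}. By
symmetry we may restrict to $x_1\ge\dots\ge x_N$, where
$\sum_{i\ne j}|x_i-x_j|=2\sum_k(N+1-2k)x_k$. In the variables
$y_k=Nx_k-2\al(N+1-2k)$, the energy is $\frac12\sum_ky_k^2$ plus a
constant, and the ordering reads $y_{k+1}\le y_k+a$. Define
\begin{equation}
(Tf)(x)=\int_{-\infty}^x\vp(y)f(y+a)\,dy,\qquad D_n=T^n1.
\end{equation}
Then $D_n(x)>0$ is the integral of $\prod_{k=1}^n\vp(y_k)$ over the
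region where $y_1\le x$ and $y_{k+1}\le y_k+a$ for $k<n$. With
$F_n=D_n/D_n(\infty)$, we therefore have exactly
\begin{equation}
Q(w,N)=F_N(x),\qquad x=N(w-2\al)+2\al. \label{scale}
\end{equation}
These functions satisfy $F_0=1$ and
\begin{equation}
F_n=A_n\,TF_{n-1},\qquad
\frac1{A_n}=(TF_{n-1})(\infty), \label{rec}
\end{equation}
where $A_n=D_{n-1}(\infty)/D_n(\infty)$. In particular
$A_1=1/\sqrt{2\pi}$.

{\it Central regime.} We claim that every continuous distribution
function $G$ satisfies
\begin{equation}
\frac{(T^nG)(x)}{(T^nG)(\infty)}\le F_n(x),\qquad n\ge0. \label{compare}
\end{equation}
This says that $r_n=T^nG/D_n$ obeys $r_n(x)\le r_n(\infty)$, so it is
enough to show that $r_n$ is nondecreasing. That holds for $r_0=G$, and
\[
r_{n+1}(x)=\frac{\int_{-\infty}^x r_n(y+a)\,\vp(y)D_n(y+a)\,dy}
{\int_{-\infty}^x\vp(y)D_n(y+a)\,dy}.
\]
The average of a nondecreasing function over $(-\infty,x]$, with a fixed
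positive weight, is nondecreasing in $x$. The claim follows by induction.
(This preservation of monotone ratios is a standard fact of total
positivity~\cite{Karlin}.)

Taking $G=F_1$ gives $F_{n+1}\le F_n$. Hence $F_n$ decreases to a limit
$F\ge0$, and by \eqref{rec}, $A_n$ increases to a limit $A\le\infty$. A
positive monotone sequence has the same limit as its geometric means,
and $A_1\cdots A_n=1/D_n(\infty)$. All the constraints $y_{k+1}\le y_k+a$
hold on the cube $[-a/2,a/2]^n$, so
\begin{equation}
A=\lim_{n\to\infty}D_n(\infty)^{-1/n}
\le\bigg(\int_{-a/2}^{a/2}\vp\bigg)^{-1}<\infty. \label{Abound}
\end{equation}
Dominated convergence in the two equations \eqref{rec} now gives
$F=A\,TF$ and $A\,(TF)(\infty)=1$. Thus $F$ is continuous, hence $C^1$,
and it solves \eqref{eigen} with both boundary conditions. Moreover
$F_n'\to F'$ pointwise and $0\le F_n'\le A\vp$, so
\begin{align*}
\sup|F_n-F|&\le\textstyle\int|F_n'-F'|\to0,\\
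\sup|F_n'-F'|&\le A-A_n+A\sup|F_{n-1}-F|\to0.
\end{align*}
This proves the convergence statements in (i).

If $F$ vanished at some $x$, it would have a minimum there, and
\eqref{eigen} would give $F(x+a)=0$. Repeating this contradicts
$F(\infty)=1$. So for all $n\ge1$,
\begin{equation}
0<F\le F_{n-1}\le1,\qquad A_1\le A_n\le A. \label{bounds}
\end{equation}

To prove uniqueness, let $(B,G)$ be any pair as in (i). Since $G\ge0$
goes from $0$ to $1$, its equation forces $B>0$. So $G$ is a distribution
function and $G=B\,TG$. By \eqref{compare}, $G\le F_n$ for every $n$, and
hence $G\le F$. Next we use reflection, which exchanges left and right
eigenfunctions of the transfer operator~\cite{JJ}. The product
$F(x)G(a-x)$ vanishes at $\pm\infty$, and its derivative is
\[
A\vp(x)F(x+a)G(a-x)-B\vp(x-a)F(x)G(2a-x).
\]
Integrating, with a shift by $a$ in the second term, we get
\[
0=(A-B)\int_{\mathbb R}\vp(y)F(a+y)G(a-y)\,dy.
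\]
The integral is positive, so $B=A$. Then
\[
\int_{\mathbb R}\vp(y)\,(F-G)(y+a)\,dy=\frac1A-\frac1B=0,
\]
and $G\le F$ forces $G=F$. This completes (i).

{\it Limits of the eigenvalue.} As $a\to\infty$, the bounds $A\ge A_1$
and \eqref{Abound} give $A\to1/\sqrt{2\pi}$. For small $a$ we show that,
for every integer $m\ge1$,
\begin{equation}
\frac1\ee\le aA\le\frac{(m!)^{1/m}}{m}\,\ee^{m^2a^2/2}. \label{weak}
\end{equation}
Letting $a\to0$ and then $m\to\infty$ gives (ii).

The first inequality is a form of the classical $1/\ee$ criterion for
delay equations (see, e.g., Ref.~\cite{delay}). Since $F\le1$ and
$F(x)\le A\int_{-\infty}^x\vp$, the positive function $\ee^{-x/a}F(x)$
vanishes at $\pm\infty$. At a point $x$ where it is largest,
\[
F(x)/a=F'(x)\le AF(x+a)\le\ee AF(x).
\]

For the second inequality, put $z_k=y_k-(k-\frac12)a$, so that the
constraints read $z_1\ge z_2\ge\cdots$. In the integral
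$D_{\ell m}(\infty)$, confine the $j$th block of $m$ consecutive $z_k$ to
the cell $[-jma,-(j-1)ma]$, for $j=1,\dots,\ell$. Each ordered block has
volume $(ma)^m/m!$. Also $|y_k|\le ma$, because $z_k$ and
$-(k-\frac12)a$ lie in the same cell. Hence
\[
D_{\ell m}(\infty)\ge\big[(ma)^m\vp(ma)^m/m!\big]^\ell,
\]
and the limit formula in \eqref{Abound} gives the claim.

{\it Left tail and left large deviations.} Let $x\le-2$ and $s=|x|+a/2$.
We show that for all $N\ge1$,
\begin{equation}
\ln F_N(x)=-\frac{s^3-(s-Na)_+^3}{6a}+O(|x|\ln|x|), \label{uniform}
\end{equation}
with an implied constant that depends only on $a$.

The constraints force $y_k\le-t_k$, where $t_k=|x|-(k-1)a$. The number of
charges with $t_k>0$ is $m=\min(N,\lceil|x|/a\rceil)$. These are the
charges that the wall displaces. Iterate \eqref{rec} $m$ times and
substitute $y_k=-t_k-u_k$:
\begin{multline*}
F_N(x)=A_N\cdots A_{N-m+1}\int_{0\le u_1\le\dots\le u_m}d^mu\\
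\times\ee^{-\frac12\sum_{k=1}^m(t_k+u_k)^2}\,F_{N-m}(x+ma-u_m).
\end{multline*}
For an upper bound, use $(t_k+u_k)^2\ge t_k^2+u_k^2$ and drop the
ordering. For a lower bound, keep only the region $u_m\le1/|x|$, whose
volume is $|x|^{-m}/m!$. There $(t_k+u_k)^2\le t_k^2+3$, and the last
factor is at least $F(-1)$, because either $m=N$ or $x+ma\ge0$. With
$S=\frac12\sum_{k=1}^mt_k^2$, the bounds \eqref{bounds} give
\[
\frac{F(-1)}{m!}\bigg(\frac{A_1}{\ee^{3/2}|x|}\bigg)^{m}
\le\ee^{S}F_N(x)\le\Big(A\sqrt{\pi/2}\Big)^m.
\]
As $m\le|x|/a+1$, this means $\ln F_N(x)=-S+O(|x|\ln|x|)$. The identity
\begin{equation}
\frac{t^2}2=\frac{(t+a/2)^3-(t-a/2)^3}{6a}-\frac{a^2}{24} \label{cube}
\end{equation}
makes the sum telescope:
\[
S=\frac{s^3-(s-ma)^3}{6a}-\frac{ma^2}{24}.
\]
If $Na<|x|$, then $m=N$ and $s-ma=(s-Na)_+$. Otherwise
$m=\lceil|x|/a\rceil$, and both $s-ma$ and $(s-Na)_+$ lie in
$[-a/2,a/2]$. This proves \eqref{uniform}.

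The same estimate holds for $\ln F_N'(x)$ when $N\ge2$ and $x\le-2-a$.
Indeed, $F_N'(x)=A_N\vp(x)F_{N-1}(x+a)$. Applying \eqref{uniform} to the
last factor replaces $s^3$ by $(s-a)^3$ and leaves $s-Na$ unchanged. By
\eqref{cube} with $t=|x|$, the factor $\vp(x)$ restores $s^3$, up to a
constant.

Letting $N\to\infty$ at fixed $x$ now gives the tail \eqref{tail}. If
instead $x$ is given by \eqref{scale} with $w<2\al$ fixed, then
$s=N(2\al-w)$ and $s-Na=N(-2\al-w)$ for large $N$. The main term of
\eqref{uniform} is then exactly $-N^3\Phi_-(w)$. This proves
\eqref{left}, both for $Q$ and for $\partial_wQ=NF_N'(x)$.

{\it Right tail and right large deviations.} The right tail in (iii) is
immediate from \eqref{eigen} and $F(\infty)=1$. For $x\ge0$,
Eqs.~\eqref{rec} and \eqref{bounds} give
\[
A_1F(0)\,\vp(x)\le F_N'(x)\le A\,\vp(x).
\]
Also $\vp(x+1)\le\int_x^\infty\vp\le\sqrt{\pi/2}\,\vp(x)$. Hence, for
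$x\ge1$ and uniformly in $N$, both $\ln F_N'(x)$ and $\ln[1-F_N(x)]$
equal $-x^2/2+O(x)$. Inserting \eqref{scale} with $w>2\al$ proves
\eqref{right} and its version for the density. The theorem is proved.

It follows that $-N^{-3}\ln Q(w,N)\to\Phi_-(w)$ for every real $w$. For
$w\ge2\al$ this uses only $Q\ge F(2\al)>0$. By \eqref{phiminus}, the
limit is $C^2$ and its third derivative jumps at $w=\pm2\al$. These are
the two third-order transitions of Ref.~\cite{Dhar17}. At $w=2\al$ the
wall begins to displace charges, and at $w=-2\al$ it has displaced all of
them.

{\it Conclusion.} For the harmonic trap at any fixed $\al>0$, the
comparison \eqref{compare} and the bound \eqref{Abound} produce the edge
law of Ref.~\cite{Dhar17}, and one integration by parts shows that it is
unique. After that, the tails and the large deviations reduce to
estimates of Gaussian integrals. These estimates are uniform in $N$, so
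they also cover the intermediate scales $1\ll|x|\ll N$ on which the three
regimes match.

\begin{thebibliography}{99}

\bibitem{TW} C.~A. Tracy and H.~Widom, Commun. Math. Phys. {\bf 159}, 151
(1994).

\bibitem{MS} S.~N. Majumdar and G.~Schehr, J. Stat. Mech. (2014) P01012.

\bibitem{Dhar17} A.~Dhar, A.~Kundu, S.~N. Majumdar, S.~Sabhapandit and
G.~Schehr, \emph{Exact extremal statistics in the classical 1d Coulomb
gas}, Phys. Rev. Lett. {\bf 119}, 060601 (2017); arXiv:1704.08973.

\bibitem{Dhar18} A.~Dhar, A.~Kundu, S.~N. Majumdar, S.~Sabhapandit and
G.~Schehr, \emph{Extreme statistics and index distribution in the
classical 1d Coulomb gas}, J. Phys. A {\bf 51}, 295001 (2018);
arXiv:1802.10374.

\bibitem{Baxter} R.~J. Baxter, Proc. Camb. Phil. Soc. {\bf 59}, 779
(1963).

\bibitem{Kunz} H.~Kunz, Ann. Phys. (N.Y.) {\bf 85}, 303 (1974).

\bibitem{JJ} S.~Jansen and P.~Jung, \emph{Wigner crystallization in the
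quantum 1D jellium at all densities}, Commun. Math. Phys. {\bf 331}, 1133
(2014). Numbering as in arXiv:1306.6906.

\bibitem{CGJ} D.~Chafa\"i, D.~Garc\'ia-Zelada and P.~Jung, \emph{At the
edge of a one-dimensional jellium}, Bernoulli {\bf 28}, 1784 (2022).
Numbering as in arXiv:2012.04633.

\bibitem{Cunden} F.~D. Cunden, P.~Facchi, M.~Ligab\`o and P.~Vivo,
\emph{Universality of the third-order phase transition in the constrained
Coulomb gas}, J. Stat. Mech. (2017) 053303; arXiv:1702.05071.

\bibitem{Karlin} S.~Karlin, \emph{Total Positivity}, Vol.~I (Stanford
University Press, 1968).

\bibitem{delay} G.~E. Chatzarakis, J.~Dibl\'ik and I.~P. Stavroulakis,
Electron. J. Qual. Theory Differ. Equ. {\bf 2016}, No.~45, 1 (2016).

\end{thebibliography}

\end{document}
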